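# The Value of Questions About the Future in On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MBQ model of Auer and Long, an on-line learner pays one unit for each mistake and for each "yes-no" question, and its questions may concern instances that have not yet arrived. We ask what this foresight is worth, and find the optimal cost of every two-label problem up to an additive logarithmic term. Let $2^D$ be the supremum, over shattered trees, of the sum over leaves of $(2/3)^{\rm depth}$. The optimal cost lies between $D$ and $D+\frac12\log_2(D+1)+17$, and the coefficient $\frac12$ is best possible. Earlier bounds left a multiplicative gap of 2.41. It follows that every finite class $F$ can be learned at cost at most about $0.415\log_2|F|$, whereas a learner that asks only about the target function may have to pay $\log_2|F|$. We also refute a conjecture of Auer and Long about larger label sets, prove it up to a constant factor, and relate the optimal cost to the mistake bounds for delayed, ambiguous reinforcement.

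**Keywords:** Mistake bounds, Learning with queries, Shattered trees, Advice complexity, Derandomization.

## 1. Introduction

This paper determines how much an on-line learner can gain by asking questions about its input. Running time is ignored. Algorithms are deterministic unless we say otherwise. We write $\log$ for $\log_2$ and put $\kappa=\log(4/3)\approx 0.415$, so that $1/\kappa\approx2.41$.

### 1.1. *The MBQ model*

Auer and Long [1] describe a learning problem by a nonempty set $\mathcal L\subseteq(X\times Y)^*$, where $Y$ is finite. A sequence $\sigma=\langle(x_t,y_t)\rangle_t\in\mathcal L$ is fixed and hidden. In trial $t$ the learner sees $x_t$, predicts $\hat y_t$, and is shown an adversarially chosen label $\bar y_t\ne y_t$. It is charged with a mistake if $\bar y_t=\hat y_t$. Unless stated otherwise $Y=\{0,1\}$, in which case the response simply reveals $y_t$.

Before any trial the learner may ask arbitrary "yes-no" questions about $\sigma$. Its *cost* is its number of mistakes plus its number of questions. The best worst-case cost is $\mathrm{opt}_{\rm MBQ}(\mathcal L)$, and the best without questions is $\mathrm{opt}_{\rm MB}(\mathcal L)$.

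For a nonempty class $F$ of functions, $\mathcal L_F$ is the set of sequences consistent with some member of $F$. Then $\mathrm{opt}_{\rm MB}(\mathcal L_F)$ is the standard mistake bound $\mathrm{opt}_{\rm stand}(F)$. Littlestone [12] showed that this is the largest depth of a complete binary tree shattered by $F$.

Up to an additive constant, the results of [1] place $\mathrm{opt}_{\rm MBQ}(\mathcal L)$ between $\kappa\,\mathrm{opt}_{\rm MB}(\mathcal L)$ and $\mathrm{opt}_{\rm MB}(\mathcal L)$. They do not say where in this range a given problem falls.

### 1.2. *Questions about the future*

In [1], questions about $\sigma$ are mainly used to simulate other sources of information, such as membership queries. But $\sigma$ also contains the instances still to come. *What can a learner gain by asking about them?*

For comparison, let $\mathrm{opt}_{\rm targ}(F)$ be the optimal cost when all questions have the form "is the target function in $G$?", for arbitrary $G\subseteq F$. One might expect these to be the only useful questions, since future instances say nothing about the target. We show that they are not. For every finite class,

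$$\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le \kappa\log|F|+\tfrac12\log(1+\log|F|)+17,$$

while $2^n$ threshold functions have $\mathrm{opt}_{\rm targ}=n$. Foresight can therefore save the entire factor of 2.41 on a class for which questions about the target save nothing.

### 1.3. *A formula for the optimal cost*

This bound is a special case of our main result. A finite binary decision tree over $X$, not necessarily balanced, is *shattered* by $F$ if each leaf is reached by some member of $F$. Define

$$D(F)=\log\ \sup_{T\text{ shattered by }F}\ \sum_{\text{leaves }\ell\text{ of }T}(2/3)^{\mathrm{depth}(\ell)}.$$

The definition extends to arbitrary sets $\mathcal L$. Writing $D=D(\mathcal L)$, we prove

$$D\le\mathrm{opt}_{\rm MBQ}(\mathcal L)\le D+\tfrac12\log(D+1)+17.$$

Some function classes meet the upper bound to within an additive constant. When many independent copies of $F$ are learned together, the cost per copy tends to exactly $D(F)$.

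We also treat unequal prices for answers and mistakes. Finally, we determine the number of questions needed to stay within a given number of mistakes, again up to an additive logarithmic term.

### 1.4. *Two kinds of weak reinforcement*

In the MBQρ model of [1], the response says whether the prediction was correct. The two models agree for two labels, and $\mathrm{opt}_{{\rm MBQ}\rho}\le\mathrm{opt}_{\rm MBQ}$ in general. Auer and Long [1, Section 3.5] conjectured that equality holds for all function classes.

We give a counterexample with three labels and eight functions. We also prove that, for every finite $Y$,

$$\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le4.82\,\mathrm{opt}_{{\rm MBQ}\rho}(\mathcal L_F).$$

The constant cannot be reduced below $1/\kappa$.

### 1.5. *Delayed, ambiguous reinforcement*

In another model of [1] there are no questions. The learner makes $r$ successive predictions, and then hears only whether all of them were right. The optimal number of wrong rounds is $\mathrm{opt}_{{\rm amb},r}(F)$. These numbers turn out to determine the cost of learning with questions. With $d=\mathrm{opt}_{\rm stand}(F)$,

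$$\mathrm{opt}_{\rm MBQ}(\mathcal L_F)=\max_{r\ge1}\Big(\log\big(1+\mathrm{opt}_{{\rm amb},r}(F)\big)-r\log\tfrac32\Big)\pm O(\log(d+1)).$$

### 1.6. *Related results and the organization of the paper*

The inequality $D\le\mathrm{opt}_{\rm MBQ}$ is the easy half of the main result. It applies the weights of Auer and Long [1], which build on those of Littlestone and Warmuth [13], to unbalanced trees. Our main contribution is the upper bound and its sharpness.

Maass and Turán [14] gave particular classes on which membership queries achieve the ratio $\kappa$. Filmus, Hanneke, Mehalel and Moran [9] used another statistic of unbalanced shattered trees, their average depth, to characterize randomized mistake bounds. Feng, Geneson, Lee and Slettnes [8] and Geneson and Tang [10] sharpened the worst-case bounds of [1] for delayed reinforcement.

Information about future input is studied in competitive analysis under the name *advice* [3, 7, 15]. In particular, [3] treats the prediction of an arbitrary string. Weissman and Merhav [16] relate the best of a set of predictors to rate-distortion theory. The usual conversion of randomness into advice [4] has an overhead depending on the length and number of the inputs, both of which are unbounded here.

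Our rounding arguments compare a population of predictors with its fractional idealization, as Cooper and Ellis [5] do for the pathological liar game. Their population is always divided in half. Ours must be divided in adversarially chosen proportions, which may be arbitrarily small. This is the source of the term $\frac12\log(D+1)$.

Section 2 gives a small example. Section 3 contains the general results, and Section 4 applies them. Section 5 lists some open questions. Two lower bounds are proved in Appendix A.

## 2. One question about the future

Let $\mathrm{THR}_n$ consist of the indicator functions of $\{1,\dots,i\}$, for $0\le i<2^n$, on the domain $\{1,\dots,2^n-1\}$.

**THEOREM 1** *For all $n$, $\mathrm{opt}_{\rm targ}(\mathrm{THR}_n)=n$. However, $\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le2$ whenever $|F|\le8$, and in particular for $F=\mathrm{THR}_3$.*

**Proof:** A member of $\mathrm{THR}_n$ can be identified with $n$ questions. Conversely, every subclass of even size is bisected by some instance. An adversary can therefore force a mistake in each trial, and keep half of the candidates after each question or mistake, until one candidate is left.

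For the second claim we run two predictors. Each has a *credit*, the number of mistakes it may still make. Say that a list of credits *handles* $n$ functions if, on any class of at most $n$ functions, the predictors can be run so that one of them stays within its credit. Clearly $(0)$ handles one function and $(0,0)$ handles two. By majority vote, $(1)$ handles three.

The credits $(1,0)$ handle five functions. If at most one candidate gives the minority label, both predictors follow the majority. This leads either to $(1,0)$ again or to $(0)$ with one candidate. Otherwise the first predictor follows the majority and the second the minority. This leads to $(1)$ with at most three candidates, or to $(0,0)$ with two.

The credits $(1,1)$ handle eight functions. If the minority has at most two members, both predictors follow the majority, and a mistake leads to $(0,0)$ with at most two candidates. Otherwise the predictors disagree, which leads to $(1,0)$ with at most five candidates.

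The learner asks "will the first predictor make at most one mistake on $\sigma$?" It follows the first predictor if so, and the second if not. □

The general algorithm also follows a predictor that is destined to do well. It uses a larger team, which it subdivides as learning proceeds.

## 3. The optimal cost in the MBQ model

### 3.1. *Definitions*

A *history* is a prefix of a member of $\mathcal L$. We write $\tau(x,y)$ for $\tau$ followed by $(x,y)$.

A *tree at* a history $\tau$ is defined recursively. It is either a single leaf, or it consists of

- a history $\tau'$ that extends or equals $\tau$,
- an instance $x$ such that $\tau'(x,0)$ and $\tau'(x,1)$ are both histories, and
- two subtrees, one at each of these two histories.

The *value* of a tree is the sum of $(2/3)^{\rm depth}$ over its leaves. Let $w(\tau)$ be the supremum of the values of the trees at $\tau$, and let $D(\mathcal L)=\log w(\emptyset)$. For $\mathcal L_F$ one may always take $\tau'=\tau$, so $D(\mathcal L_F)=D(F)$.

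Call a function $u$ a *potential* if it is at least 1 on histories, is 0 on all other sequences, and satisfies

$$u(\tau(x,y))\le u(\tau),\qquad u(\tau(x,0))+u(\tau(x,1))\le\tfrac32\,u(\tau).\tag{1}$$

**LEMMA 1** *The function $w$ is the least potential.*

**Proof:** A tree at $\tau(x,y)$ is also a tree at $\tau$. This gives the first inequality in (1). It also gives the second, unless both extensions are histories. In that case, trees at the two extensions can be joined into a tree at $\tau$ whose value is $2/3$ of the sum of theirs. Conversely, if $u$ is a potential, induction on trees shows that every tree at $\tau$ has value at most $u(\tau)$. □

We write $m(R,\tau)$ for the number of mistakes of an algorithm $R$ on $\tau$.

### 3.2. *The main bounds*

**THEOREM 2** *For every nonempty $\mathcal L\subseteq(X\times\{0,1\})^*$, with $D=D(\mathcal L)$,*

$$D\le\mathrm{opt}_{\rm MBQ}(\mathcal L)\le D+\tfrac12\log(D+1)+17.$$

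The first inequality comes from guessing the answers to questions. For later use we state this step for any label set.

**LEMMA 2** *Suppose an MBQρ algorithm $A$ has cost at most $W$ on $\mathcal L$. Then some randomized algorithm $R$ that asks no questions satisfies $\mathbf E\,2^{-m(R,\tau)}\ge2^{-W}$ for every history $\tau$.*

**Proof:** Let $R$ run $A$, answering its questions with fair coins. If $A$'s behavior becomes undefined, or if it attempts more than $W$ questions, $R$ predicts a fixed label from then on. Extend $\tau$ to some $\sigma\in\mathcal L$, and suppose that on $\sigma$ the algorithm $A$ asks $q$ questions and makes $m$ mistakes. All the guessed answers are right with probability $2^{-q}$. So the expectation is at least $2^{-q-m}$. □

The upper bound takes three steps. We construct a randomized predictor, remove its small probabilities, and then replace it by a finite team. Assume that $D$ is finite.

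Given $\tau$ and $x$, call the label $y$ maximizing $w(\tau(x,y))$ the *favorite*, breaking ties toward 0. Call the other label the *outsider*. A trial whose label is the outsider is an *upset*.

A *betting rule* $b$ assigns a number $b(\tau,x)\in[0,\frac12]$ to each history and instance. Let $b_t$ be its value in trial $t$. Its *yield* on a history is

$$\pi_b(\tau)=\prod_{t\text{ an upset}}\frac{1+b_t}2\ \prod_{t\text{ not an upset}}\Big(1-\frac{b_t}2\Big).$$

This is $\mathbf E\,2^{-m}$ for the algorithm that independently predicts the outsider with probability $b_t$ in each trial.

**LEMMA 3** *Every $\sigma\in\mathcal L$ has at most $3D$ upsets. There is a rule $p$ such that $\pi_p(\sigma)\ge2^{-D}$ for all $\sigma\in\mathcal L$.*

**Proof:** Let $w$ be the potential before a trial. Let $w_{\rm f}$ and $w_{\rm o}$ be its values after the favorite and the outsider respectively. By (1), $w_{\rm o}\le\frac34w$. The potential never increases and is at least 1 on histories, so there are at most $D/\kappa\le3D$ upsets.

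Set $p=\max\{0,2w_{\rm o}/w-1\}$, which is at most $\frac12$. Then $(1+p)/2\ge w_{\rm o}/w$, and (1) gives $1-p/2\ge w_{\rm f}/w$. Multiplying over the trials gives $\pi_p(\sigma)\ge w(\sigma)/w(\emptyset)\ge 2^{-D}$. □

A small team cannot imitate a very small bet. The next lemma shows that small bets can be either dropped or magnified, and that magnification gains enough to pay for learning which bets to magnify.

**LEMMA 4** *Let $\delta=1/(15\sqrt{D+1})$. There are rules $b^0,b^1,\dots$ with values in $\{0\}\cup[\delta,\frac12]$ such that, for each $\sigma\in\mathcal L$, some $j$ satisfies $\pi_{b^j}(\sigma)\ge2^{j-2-D}$.*

**Proof:** Let $p$ be the rule of Lemma 3. For $j\ge1$, say that trial $t$ has *scale* $j$ if $2^{-j}\delta\le p_t<2^{1-j}\delta$. For $j\ge0$ define

$$b^j_t=\begin{cases}p_t&\text{if }p_t\ge\delta,\\3\cdot2^jp_t&\text{if }j\ge1\text{ and trial }t\text{ has scale }j,\\0&\text{otherwise.}\end{cases}$$

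The magnified bets lie in $[3\delta,6\delta]$, and $6\delta<\frac12$.

Fix $\sigma$, and let $n\le3D$ be its number of upsets. Put $z_t=1$ on upsets and $z_t=-\frac12$ otherwise, so that $\pi_b(\sigma)=2^{-n}\prod_t(1+b_tz_t)$. Let $S_j$ be the sum of $p_tz_t$ over the trials of scale $j$, and let $S=\sum_{j\ge1}S_j$. Then

$$\pi_p(\sigma)\le e^S\,\pi_{b^0}(\sigma).\tag{2}$$

If $S\le1$, we may take $j=0$.

Suppose $S>1$. Since $\sum_{j\ge1}(j+1)2^{-j}=3$, some $j\ge1$ has

$$3\cdot2^jS_j\ge(j+1)S\ge S+j.$$

For the trials of this scale put $v_t=b^j_tz_t$. Then $\sum v_t\ge S+j>0$ and $|v_t|\le6\delta$. At most $n$ of the $v_t$ are positive, and they outweigh the negative ones. Hence $\sum|v_t|\le12\delta n$, and

$$\sum v_t^2\le72\delta^2n\le216\,\delta^2D\le1.$$

Since $\ln(1+v)\ge v-v^2$ for $v\ge-\frac12$, we get $\pi_{b^j}(\sigma)\ge e^{S+j-1}\pi_{b^0}(\sigma)$. By (2), this is at least $e^{j-1}2^{-D}$. □

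**LEMMA 5** *Let $0<\delta\le\frac12$, let $b$ be a rule with values in $\{0\}\cup[\delta,\frac12]$, and let $B\ge0$. Some MBQ algorithm has cost at most $M=\lceil B+\log(400/\delta)\rceil$ on every $\sigma\in\mathcal L$ with $\pi_b(\sigma)\ge2^{-B}$.*

**Proof:** A *team* is a finite collection of predictors with nonnegative integer credits. A predictor loses one credit for each mistake, and is removed if its credit becomes negative. Between trials we may discard a predictor, or *split* one of credit $c\ge1$ into two of credit $c-1$.

The *profile* of a team with credits $c_1,c_2,\dots$ is

$$N(s)=\sum_{i:\,c_i\ge s}2^{c_i-s}\qquad(s=0,1,\dots).$$

Exactly $N(s)-2N(s+1)$ predictors have credit $s$. We need two facts.

(a) *If $\bar N\le N$ is a sequence of nonnegative integers with $\bar N(s)\ge2\bar N(s+1)$, then splitting and discarding can produce a team with profile $\bar N$.*

Work downward from the largest credit. Splitting a predictor of credit greater than $s$ does not change $N(s)$. So when we reach credit $s$, there are $N(s)-2\bar N(s+1)$ predictors with that credit. Keep $\bar N(s)-2\bar N(s+1)$ of them. Split the rest, or discard them if $s=0$.

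(b) *Suppose $N(s)-2N(s+1)\ge2$ whenever $N(s+1)>0$. Then for every $\theta\in[0,\frac12]$, some subteam has profile $\lfloor\theta N(s)\rfloor$.*

We must choose $\lfloor\theta N(s)\rfloor-2\lfloor\theta N(s+1)\rfloor$ of the $n=N(s)-2N(s+1)$ predictors of credit $s$. This integer is nonnegative. If $N(s+1)=0$, it is at most $n$. Otherwise it is less than $\theta n+2\le n+1$.

Now let $K=100/\delta$ and $g(v)=\max\{0,v-\sqrt{Kv}\}$. After each history $\tau$, we will arrange that the team has profile

$$N_\tau(s)=\big\lfloor g\big(2^{M-s}\pi_b(\tau)\big)\big\rfloor .$$

Fix $s$ and write $v=2^{M-s}\pi_b(\tau)$. If $N_\tau(s+1)>0$, then $v>2K$, and

$$N_\tau(s)-2N_\tau(s+1)\ge g(v)-1-2g(v/2)=(\sqrt2-1)\sqrt{Kv}-1\ge2.$$

So $N_\tau$ is a legitimate profile, and (b) applies to it. By (a), we can obtain $N_\emptyset$ from a single predictor of credit $M$.

Consider a trial $t$ leading from $\tau$ to $\tau'$. A subteam with profile $\lfloor b_tN_\tau\rfloor$ predicts the outsider, and the other predictors choose the favorite. Let $a=b_t$ if the trial is an upset, and $a=1-b_t$ otherwise. The trial changes $v$ to $v'=v(1+a)/2$.

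The team's new profile $N'$ at $s$ is the old profile of the correct predictors at $s$, plus that of the incorrect predictors at $s+1$. If $b_t=0$, this is exactly $N_{\tau'}(s)$. If $b_t\ge\delta$, then

$$N'(s)\ge aN_\tau(s)+(1-a)N_\tau(s+1)-1\ge v'-\sqrt{Kv}\,\Big(a+\frac{1-a}{\sqrt2}\Big)-2.\tag{3}$$

The concavity of the square root makes up for the loss of 2. Let $\xi$ equal 1 with probability $a$, and $1/\sqrt2$ otherwise. Since $a(1-a)\ge\delta/2$,

$$\sqrt{\frac{1+a}2}-\Big(a+\frac{1-a}{\sqrt2}\Big)=\frac{\mathrm{Var}\,\xi}{\sqrt{\mathbf E\xi^2}+\mathbf E\xi}\ge\frac{a(1-a)}2\Big(1-\frac1{\sqrt2}\Big)^2\ge\frac\delta{50}.$$

If $v'>K$, then $\sqrt{Kv}\ge K=100/\delta$, and (3) gives $N'(s)\ge v'-\sqrt{Kv'}=g(v')$. If $v'\le K$, then $g(v')=0$. Thus $N'\ge N_{\tau'}$, and (a) restores the required profile.

Make all choices in this construction by a fixed rule. Then the splits before a trial depend only on the history, and the predictions depend only on the history and the current instance. So a learner can simulate the team on-line.

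If $\pi_b(\sigma)\ge2^{-B}$, then $2^M\pi_b(\sigma)\ge4K$, and $N_\sigma(0)>0$. The final team is therefore nonempty. Its first member, in a fixed ordering, is determined by $\sigma$. The learner follows the ancestors of this member. Whenever the predictor it is following is split, it asks which half to follow. This is a "yes-no" question about $\sigma$. Each question and each mistake uses up one of the $M$ initial credits. □

**Proof of Theorem 2:** Suppose an algorithm has cost at most $W$, and take $R$ from Lemma 2. For any setting of its coins, $R$ errs in the next trial on exactly one of the two labels. Hence $u(\tau)=2^W\,\mathbf E\,2^{-m(R,\tau)}$, restricted to histories, is a potential. Lemma 1 gives $D\le W$.

For the upper bound, the learner finds the least $j$ satisfying the conclusion of Lemma 4 by asking "is it 0?", "is it 1?", and so on. This takes $j+1$ questions. It then applies Lemma 5 to $b^j$ with $B=D+2-j$, which is nonnegative because yields are at most 1. The total cost is at most

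$$j+1+\big\lceil D+2-j+\log(6000\sqrt{D+1})\big\rceil\le D+\tfrac12\log(D+1)+17.\qquad\square$$

### 3.3. *A lower bound*

The second-order term in Theorem 2 is necessary, even for finite function classes. The proof is in Appendix A.1.

**THEOREM 3** *For each positive integer $d$ there is a finite class $F$ with*

$$\mathrm{opt}_{\rm MBQ}(\mathcal L_F)=d\ge D(F)+\tfrac12\log(D(F)+1)-O(1).$$

### 3.4. *Other costs, and fixed mistake budgets*

As in [1], choose $0<\alpha,\beta,\gamma<1$ with $\alpha+\beta=1$. Charge $c_{\rm YES}=\log\frac1\alpha$ and $c_{\rm NO}=\log\frac1\beta$ for the two answers, and $c_m=\log\frac1\gamma$ for a mistake. Every positive cost vector $\vec c$ is a multiple of one of this form. Define $D_\gamma$ like $D$, with $1/(1+\gamma)$ in place of $2/3$. Throughout this subsection, $d=\mathrm{opt}_{\rm MB}(\mathcal L)$ is finite.

**THEOREM 4** *With an absolute implied constant,*

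$$D_\gamma\le\mathrm{opt}_{\rm MBQ}(\mathcal L,\vec c\,)\le D_\gamma+\max\{c_{\rm YES},c_{\rm NO}\}+O(\log(2+d+D_\gamma)).$$

Next, let $q_m$ be the least worst-case number of questions asked by an MBQ algorithm that never makes more than $m$ mistakes. Let $P_m=\sup_R\inf_{\sigma\in\mathcal L}\Pr[m(R,\sigma)\le m]$, where $R$ ranges over randomized algorithms that ask no questions.

**THEOREM 5** *For every integer $m\ge 0$, $\ \log(1/P_m)\le q_m\le\lceil\log((d+1)/P_m)\rceil$.*

Both upper bounds use a simpler form of rounding, with no splitting.

**LEMMA 6** *Let $R$ be a randomized algorithm, and let $s_1,\dots,s_n$ be nonnegative integers. Suppose $R$ asks no questions. Then there are deterministic algorithms $A_1,\dots,A_n$, also asking no questions, such that for every $\sigma\in\mathcal L$,*

$$|\{i:m(A_i,\sigma)\le s_i\}|\ge\sum_i\Pr[m(R,\sigma)\le s_i]-d.$$

**Proof:** Give initial credit $s_i$ both to $A_i$ and to an $i$th copy of $R$. Let $C(s)$ be the number of the $A_i$ whose current credit is at least $s$. Let $I(s)$ be the expected number of such copies of $R$. Initially $C=I$.

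In a trial, let $h$ be the prediction of a fixed optimal MB algorithm. Let $p_s$ be the expected number of copies of credit $s$ that predict $1-h$, divided by $I(s)-I(s+1)$, with $0/0=0$. Among the $A_i$ of credit $s$, let $\lfloor p_s(C(s)-C(s+1))\rfloor$ predict $1-h$, and let the others predict $h$.

Put $a_s=1-p_s$ if $y_t=h$, and $a_s=p_s$ otherwise. After the trial,

$$I'(s)=a_sI(s)+(1-a_s)I(s+1),\qquad C'(s)\ge a_sC(s)+(1-a_s)C(s+1)-\mathbf 1[y_t\ne h].$$

So $\max_s(I(s)-C(s))$ can grow only when the MB algorithm errs, and then by at most 1. In particular, $C(0)\ge I(0)-d$ at the end. □

**Proof of Theorem 4:** Lemma 1 holds with $1+\gamma$ in place of $\frac32$. For the lower bound, argue as in Theorem 2, guessing YES with probability $\alpha$ and using the potential $2^W\mathbf E\gamma^{m(R,\tau)}$. In particular, $D_\gamma\le dc_m$ is finite.

For the upper bound, use the notation of Lemma 3 with the new potential. Let $R$ predict the outsider with probability $\max\{0,(w_{\rm o}/w-\gamma)/(1-\gamma)\}$. The same telescoping product gives $\mathbf E\gamma^{m(R,\sigma)}\ge2^{-D_\gamma}$.

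Apply Lemma 6 with $n=\lceil(d+1)2^{D_\gamma}\rceil$ and $s_i=\lfloor\log(n/i)/c_m\rfloor$. We have

$$\sum_i\Pr[m(R,\sigma)\le s_i]=\mathbf E\lfloor n\gamma^{m(R,\sigma)}\rfloor>n2^{-D_\gamma}-1\ge d.$$

So for some $i$, the mistakes of $A_i$ on $\sigma$ cost at most $\log(n/i)$. The learner identifies the least such $i$ as follows, and then runs $A_i$.

Divide $[0,1)$ into cells of lengths $1/(jH_n)$, for $1\le j\le n$, where $H_n$ is the harmonic number. Let $z$ be the midpoint of cell $i$. Starting from $[0,1)$, repeatedly divide the current interval in the ratio $\alpha:\beta$, and ask whether $z$ is in the first part. Stop when the interval lies within one cell.

The cost of the answers is the logarithm of the reciprocal of the interval's length. Before the last question this length was at least $1/(2iH_n)$. The total cost, including mistakes, is therefore at most $\log(2nH_n)+\max\{c_{\rm YES},c_{\rm NO}\}$. □

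**Proof of Theorem 5:** Guessing the answers gives $P_m\ge2^{-q_m}$. For the other direction assume $P_m>0$, and let $n=2^q$ with $q=\lceil\log((d+1)/P_m)\rceil$. Some $R$ has $n\Pr[m(R,\sigma)\le m]>d$ for all $\sigma$. By Lemma 6 with every $s_i=m$, one of $n$ fixed algorithms makes at most $m$ mistakes. It can be identified with $q$ questions. □

## 4. Applications of the general results

### 4.1. *Finite classes and questions about the target*

**THEOREM 6** *For every class $F$,*

$$\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le\mathrm{opt}_{\rm targ}(F)\le\mathrm{opt}_{\rm MBQ}(\mathcal L_F)/\kappa,$$

*and the constant $1/\kappa$ is best possible. If $F$ is finite, then*

$$\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le\kappa\log|F|+\tfrac12\log(1+\log|F|)+17.$$

**Proof:** Assign to each $\sigma\in\mathcal L_F$ one function consistent with it. A question about that function is a question about $\sigma$, which gives the first inequality.

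A complete tree of depth $d$ has value $(4/3)^d$. Hence $\mathrm{opt}_{\rm targ}(F)\le\mathrm{opt}_{\rm stand}(F)\le D(F)/\kappa$, which gives the second.

For finite $F$, let $V_\tau$ be the set of functions consistent with $\tau$. By concavity, $a^\kappa+b^\kappa\le2^{1-\kappa}(a+b)^\kappa=\frac32(a+b)^\kappa$. So $|V_\tau|^\kappa$ is a potential, and $D(F)\le\kappa\log|F|$. Now apply Theorem 2. By Theorem 1, the classes $\mathrm{THR}_n$ show that $1/\kappa$ is best possible. □

### 4.2. *Learning many functions at once*

Let $F\times G$ be the class of functions on the disjoint union of the two domains whose restrictions lie in $F$ and $G$. Define $F^n$ similarly.

**THEOREM 7** *For all $F$ and $G$, $D(F\times G)=D(F)+D(G)$. Consequently,*

$$\lim_{n\to\infty}\frac{\mathrm{opt}_{\rm MBQ}(\mathcal L_{F^n})}{n}=D(F).$$

**Proof:** Attaching a tree shattered by $G$ to every leaf of a tree shattered by $F$ multiplies their values. Conversely, separate a history $\tau$ into its subsequences $\tau_F$ and $\tau_G$ on the two domains. The product $w_F(\tau_F)\,w_G(\tau_G)$ of the two least potentials is a potential for $F\times G$. The limit follows from Theorem 2. □

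### 4.3. *The MBQ and MBQρ models for function classes*

With three labels, an MBQ adversary can give a response that carries no information. It can therefore decide which trials matter after the questions have been answered, and this defeats foresight. An MBQρ adversary has no such choice.

**THEOREM 8** *Regard $F=\mathrm{THR}_n$ as a class of functions into $Y=\{0,1,2\}$. Then $\mathrm{opt}_{\rm MBQ}(\mathcal L_F)=n$, while $\mathrm{opt}_{{\rm MBQ}\rho}(\mathcal L_F)\le\kappa n+O(\log(n+1))$. For $n=3$, $\mathrm{opt}_{{\rm MBQ}\rho}(\mathcal L_F)\le2$.*

The proof is in Appendix A.2. Thus the conjecture of [1] is false. It does hold up to a factor independent of $Y$.

**THEOREM 9** *For every finite $Y$ and every class $F$ of functions into $Y$,*

$$\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le(2/\kappa)\,\mathrm{opt}_{{\rm MBQ}\rho}(\mathcal L_F)\le4.82\,\mathrm{opt}_{{\rm MBQ}\rho}(\mathcal L_F).$$

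**Proof:** Let $k=|Y|$ and $W=\mathrm{opt}_{{\rm MBQ}\rho}(\mathcal L_F)$, which we may assume is finite. Take $R$ from Lemma 2, and define $\Phi(\tau)=\mathbf E\,2^{-m(R,\tau)}$ for every sequence $\tau$. Given $\tau$ and $x$, let $\tau_y$ be $\tau$ followed by $k$ copies of $(x,y)$. We claim that every set $J$ of $j$ labels satisfies

$$\sum_{y\in J}\Phi(\tau_y)\le(2-2^{1-j})\,\Phi(\tau).\tag{4}$$

Fix the coins of $R$, and list its next $k$ predictions on $x$ when it is always told that it was wrong. If $y$ first appears in position $i$, then $R$ makes at least $i-1$ further mistakes on $\tau_y$. If $y$ does not appear, it makes $k$. Distinct labels have distinct first positions. So the sum over $J$ of $2^{-(\text{further mistakes})}$ is at most $1+\frac12+\dots+2^{1-j}$. Taking expectations proves (4).

Our MBQ algorithm keeps a sequence $\tau\in\mathcal L_F$, initially empty. Given $x_t$, it ranks the labels in decreasing order of $\Phi(\tau_y)$ and predicts the first. If it is not charged with a mistake, it ignores the trial. Otherwise it finds the rank $j\ge2$ of $y_t$, and replaces $\tau$ by $\tau_{y_t}$. By (4), $\log\Phi(\tau)$ then falls by at least

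$$\Delta_j=\log\frac{j}{2-2^{1-j}}.$$

To find $j$, the algorithm asks whether $j=2$, and if not, whether $j=3$. Failing that, it asks for the $2h+1$ bits of the Elias code [6] of $j-3$, where $h=\lfloor\log(j-3)\rfloor$. Counting the mistake, the cost is 2, 3 or $4+2h$ respectively.

This cost is at most $(2/\kappa)\Delta_j$. For $j=2$ we have $\Delta_2=\kappa$. For $j=3$ we have $2/\kappa>4.8$ and $\Delta_3>0.77$. For $j\ge4$, we have $\Delta_j\ge\log((2^h+3)/2)$. When $h=0,1,2,3$, multiplying this by 4.8 gives at least $4.8,\ 6.3,\ 8.6,\ 11.7$. When $h\ge4$, it gives at least $4.8(h-1)\ge4+2h$.

Since $\Phi(\emptyset)=1$ and $\Phi(\tau)\ge2^{-W}$ throughout, the total cost is at most $(2/\kappa)W$. □

Auer and Long proved that $\mathrm{opt}_{{\rm MB}\rho}\le\mathrm{opt}_{\rm MB}\le1.39|Y|(\mathrm{opt}_{\rm MBQ}+2)$, where MBρ is MBQρ without questions. By Theorem 9, removing the questions from an MBQρ learner for a function class therefore costs a factor of $O(|Y|)$. For general $\mathcal L$, they showed that a factor of order $|Y|\log|Y|$ is necessary.

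### 4.4. *Delayed, ambiguous reinforcement*

**THEOREM 10** *Suppose $1\le d=\mathrm{opt}_{\rm stand}(F)<\infty$, and let $Q=\max_{r\ge1}(2/3)^r(1+\mathrm{opt}_{{\rm amb},r}(F))$. Then*

$$|\mathrm{opt}_{\rm MBQ}(\mathcal L_F)-\log Q|=O(\log(d+1)).$$

Let $\Gamma_F(r)$ be the largest number of leaves in a tree of depth at most $r$ shattered by $F$. This is the thicket shatter function, and it is known that $\Gamma_F(r)\le\sum_{i\le d}\binom ri$ [2]. The next lemma replaces the factor $2^r$ in [1, Theorem 17] by $\Gamma_F(r)$. As in [10], only voters that have agreed with all earlier predictions of the round continue to vote.

**LEMMA 7** *For all $r\ge1$, $\ \Gamma_F(r)-1\le\mathrm{opt}_{{\rm amb},r}(F)\le2d\ln(2r)\,\Gamma_F(r)$.*

**Proof:** For the lower bound, fix a tree attaining $\Gamma_F(r)$. In each round the adversary follows the learner's predictions to a leaf, pads the round with arbitrary instances, and declares it wrong. After $\Gamma_F(r)-1$ rounds some leaf has not been visited. A function reaching that leaf is consistent with all the responses.

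For the upper bound, the learner keeps a list of nonempty subclasses, one of which contains the target. Initially the list contains only $F$. A subclass $V$ has weight $(2r)^{\mathrm{opt}_{\rm stand}(V)}$. Let $\Omega$ be the total weight at the start of a round.

A subclass $V$ that is still voting considers its members that agree with the round's earlier predictions. It divides them according to their value on the current instance, and votes for a nonempty part of largest $\mathrm{opt}_{\rm stand}$. By [12], the other part is empty or has smaller $\mathrm{opt}_{\rm stand}$ than $V$.

Let $G$ consist of the members of $F$ that agree with the first $i$ predictions of the round. The learner keeps $G$ nonempty, and keeps the weight that is still voting at least $\Omega\,\Gamma_G(r-i)/\Gamma_F(r)$. This is possible because, if the next instance divides $G$ into nonempty parts $G_0$ and $G_1$, then

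$$\Gamma_{G_0}(r-i-1)+\Gamma_{G_1}(r-i-1)\le\Gamma_G(r-i).$$

If one part is empty, it receives no votes. So weight at least $\Omega/\Gamma_F(r)$ agrees with all $r$ predictions.

After a wrong round, each subclass that agreed throughout is replaced by at most $r$ subclasses, according to the position of the first wrong prediction. Together these have at most half of its weight. Thus each wrong round multiplies $\Omega$ by at most $1-1/(2\Gamma_F(r))$. Other rounds leave the list unchanged. Since $\Omega$ starts at $(2r)^d$ and stays at least 1, the bound follows. □

**Proof of Theorem 10:** Let $w=2^{D(F)}$. We have $\Gamma_F(r)\le\sum_{i\le d}\binom ri\le4^d(5/4)^r$ and $4\le(6/5)^8$. Together with the definition of $w$, this gives

$$(2/3)^r\,\Gamma_F(r)\le\min\{w,(5/6)^{r-8d}\}.$$

By the upper bound of Lemma 7, the maximum defining $Q$ is attained, and $Q=O(d\log(2d))\,w$.

Conversely, a shattered tree has at most $\Gamma_F(r)$ leaves at depth $r$. Using the lower bound of Lemma 7 for $1\le r\le8d$, and $Q\ge\frac23(1+d)\ge1$, we get

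$$w\le\sum_{r\ge0}(2/3)^r\Gamma_F(r)\le1+8dQ+5\le14dQ.$$

So $|D(F)-\log Q|=O(\log(d+1))$. Since $D(F)\le d$, Theorem 2 completes the proof. □

## 5. Conclusions and future directions

For two labels, a weighted count of leaves determines the cost of learning with arbitrary questions, and the worst-case error of the formula is $\frac12\log(D+1)+O(1)$. Attaining this cost can require questions about instances that have not yet arrived.

Several questions remain. We do not have an equally precise formula for $\mathrm{opt}_{\rm targ}$, or for either model with three or more labels. The best constant in Theorem 9 lies between $1/\kappa$ and $2/\kappa$. We have not found the exact second-order term for unequal costs.

## Appendix A

### A.1. *Proof of Theorem 3*

We must find a finite class with $\mathrm{opt}_{\rm MBQ}(\mathcal L_F)=d$ and $D(F)\le d-\frac12\log d+O(1)$. This suffices because $D(F)\le d$.

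Let $F$ consist of the indicator functions of those subsets of $\{1,\dots,3d\}$ that have at most $d-j$ elements greater than $3j$, for every $0\le j\le d$.

**LEMMA 8** $\mathrm{opt}_{\rm MBQ}(\mathcal L_F)=d$.

**Proof:** Predicting 0 except on instances already labeled 1 makes at most $d$ mistakes.

Suppose an algorithm $A$ has cost at most $d-1$. Present the instances $1,2,\dots$ in order. Follow all the runs of $A$ obtained by giving both answers to each question, with the convention of Lemma 2. When $k$ of the labels so far are ones, give weight $2^{k-q-m}$ to a run with $q$ questions and $m$ mistakes. The total weight is initially 1, and questions do not change it.

In each trial, choose the label 0 if the runs predicting 1 have total weight at least 1. Their weights are then halved, so the total falls by at least $\frac12$. Otherwise choose the label 1. Their weights are then doubled, so the total rises by less than 1. In both cases all other weights are unchanged.

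Weights are powers of two, and only weights less than 1 are ever doubled. So no run ever has weight greater than 1.

After $k$ ones and $z$ zeros, the total weight is positive and at most $1+k-z/2$. Hence $z\le2k+1$. It follows that the $i$th one occurs by trial $3i-1$. Stop at the $d$th one. The resulting sequence $\sigma$ belongs to $\mathcal L_F$. The run that received the true answers for $\sigma$ has $2^{d-q-m}\le1$, so its cost is at least $d$. This is a contradiction. □

**LEMMA 9** $2^{D(F)}=O(2^d/\sqrt d)$.

**Proof:** Let $U$ be a random set containing each instance independently with probability $\frac13$. Fix a shattered tree. No instance repeats along a path of such a tree. So a leaf at depth $r$ whose path has $k$ ones is reached by $U$ with probability $2^{-k}(2/3)^r$. The value of the tree is therefore $\mathbf E\,2^{k(U)}$, where $k(U)$ is the number of ones on the path followed by $U$.

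These ones belong both to $U$ and to a member of $F$. Put $Z_j=|U\cap\{1,\dots,3j\}|-j$. Then $k(U)\le d+Z_j$ for each $0\le j\le d$. So the value is at most $2^d\,\mathbf E\,2^{\min_{j\le d}Z_j}$.

The sequence $Z_j$ is a random walk with mean zero and steps in $\{-1,0,1,2\}$. Continue it forever. For each $i\ge1$ it reaches $-i$ almost surely. The hitting time theorem [11] states that a walk from 0 with i.i.d. integer steps at least $-1$ first reaches $-i$ at time $j$ with probability $(i/j)\Pr[Z_j=-i]$. The binomial probability $\Pr[Z_j=-i]$ is $O(j^{-1/2})$. Hence

$$\Pr\Big[\min_{j\le d}Z_j>-i\Big]=\sum_{j>d}\frac ij\Pr[Z_j=-i]=O(i/\sqrt d).$$

Finally, $\mathbf E\,2^{\min_{j\le d}Z_j}\le\sum_{i\ge1}2^{1-i}\,O(i/\sqrt d)=O(1/\sqrt d)$. □

Theorem 3 follows from Lemmas 8 and 9.

### A.2. *Proof of Theorem 8*

Recall that $F=\mathrm{THR}_n$ and $Y=\{0,1,2\}$. An MBQρ learner that predicts only 0 or 1 can infer every label from the responses. The bounds on $\mathrm{opt}_{{\rm MBQ}\rho}$ therefore follow from Theorems 1 and 6. Also $\mathrm{opt}_{\rm MBQ}(\mathcal L_F)\le n$, since $n$ questions identify a consistent function.

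For the lower bound, let the instance sequence consist of $n$ consecutive passes through the domain. Then $\sigma$ is determined by the target. While the cost $c$ so far is less than $n$, the adversary keeps a set $V$ of $2^{n-c}$ targets consistent with all its answers and responses. It acts as follows.

- When asked a question, it keeps half of $V$ on which the answer is the same, and gives that answer.
- If the prediction is 2, it responds 2, which is a mistake, and keeps any half of $V$.
- If the prediction is 0 or 1 and $x_t$ bisects $V$, it responds $\hat y_t$, which is a mistake. It keeps the half on which $f(x_t)\ne\hat y_t$.
- In every other trial it responds 2. This is consistent with all targets and costs the learner nothing.

While $c<n$, some instance bisects $V$, so $V$ cannot remain unchanged through a whole pass. The cost therefore reaches $n$ by the end of the last pass. From then on the adversary answers and responds according to the one remaining target. □
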